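# Learning the closest Slater determinant, one orbital at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paul, Zhao, and Dai showed that the Slater determinant closest to an arbitrary state of $n$ fermions in $m$ modes can be learned to additive error $\varepsilon$ in time $\mathrm{poly}(m)\exp[\mathrm{poly}(n,1/\varepsilon)]$, from a classical description or from polynomially many quantum copies. We give a short, self-contained proof of this theorem at full strength. The fidelity is a quadratic form in each orbital, and this form is dominated by the one-body density matrix. The orbitals of an optimal determinant can therefore be exchanged, one by one, for points of an explicit grid, with the loss controlled by the Pythagorean theorem. In the quantum setting, the best candidate is then selected by counting votes from single-copy measurements. We also give a shorter proof of their second main result, that a stationary Slater determinant with fidelity above $2/3$ is the unique optimum.

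## I. Introduction

Slater determinants are the uncorrelated states of fermions, and the best Slater approximation to a many-body state is a basic summary of it. Finding this approximation is a non-convex problem on a curved manifold. Paul, Zhao, and Dai [1] solved it with provable guarantees by truncating that manifold to highly occupied orbitals and covering what remains with a net.

This raises a question: *how much many-body geometry does the guarantee need?* We show that a single operator inequality suffices. The rest of the argument takes place in the one-particle space.

To state the problem, let $\mathcal H_1=\mathbb C^m$, let $\rho$ be a density matrix on $\wedge^n\mathcal H_1$, and let $\mathcal S$ be the set of wedge products of $n$ orthonormal orbitals, called Slaters. Given $0<\varepsilon<1$, the goal is to output $|S\rangle\in\mathcal S$ with

$$
\langle S|\rho|S\rangle\ge \mathsf{OPT}-\varepsilon,\qquad \mathsf{OPT}=\max_{|T\rangle\in\mathcal S}\langle T|\rho|T\rangle. \tag{1}
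$$

**Results.** We reprove both headline results of Ref. [1], for pure and mixed states, without using any of its lemmas.

- **Learning algorithms.** Theorems 1 and 2 give the main theorem of Ref. [1] in its classical and quantum forms (Theorems 1 and 2 and Proposition 1 there). The classical runtime is the same, and a short remark removes the logarithm from its exponent. Given an estimate of the one-body density matrix, the quantum protocol uses $\widetilde O(n^3/\varepsilon^3)$ copies, compared with $\widetilde O(n^6/\varepsilon^4)$.
- **Optimization landscape.** Theorems 3 and 4 give the $2/3$ certificate, its quantitative forms with the same constants, and its sharpness (Theorems 5–7 there).

Table I shows what is simplified. We do not revisit the hardness results of Ref. [1].

| Step | Ref. [1] | This paper |
|---|---|---|
| Truncation | Principal angles, many-body expansion, number-operator bound | One exchange step, Eq. (5) |
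| Discretization | Inductive Lipschitz bound, Szarek's covering theorem | The same exchange step |
| Quantum selection | Threshold search inside a binary search | One integral and Hoeffding's inequality |
| Mixed-state certificate | Logarithmic tail bound, decomposition of $\rho$, optimization by cases | Comparison of monomials, one orthogonal splitting |

*Table I. Ingredients of the two proofs.*

**Related Work.** The plan of enumerating Slaters built from highly occupied natural orbitals is due to Ref. [1]. Its proof is the only earlier one we know. It mentions concurrent work with similar results, which we have not been able to consult.

Optimizing one orbital with the others fixed is the iteration of Zhang and Kollar [2]. It can stall at local maxima, but we use it only in the analysis, starting from the optimum. Nets for optimization over product states appear in Shi and Wu [3] and Brandão and Harrow [4]. Bakshi et al. [5] and Bernasconi and Malavolta [6] combine nets with spectral truncation, and truncating one tensor factor at a time is familiar from the higher-order singular value decomposition [7]. Our contribution is the exchange step, which truncates and discretizes together and needs no orthogonality between orbitals.

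On the quantum side, Ref. [1] relies on the threshold search theorem of Bădescu and O'Donnell [8]. Huang, Kueng, and Preskill [9] showed that randomized single-copy measurements already estimate $M$ pure-state fidelities from $O(\varepsilon^{-2}\log M)$ copies. The consequence for product states is noted in Ref. [5], and single-copy learners for the closest Slater are reported in Ref. [10]. We therefore claim no priority for the improved copy count. Our voting rule is a version of the idea of Ref. [9] that can be proved in a few lines.

For the landscape, the idea of bounding the weight of higher excitations comes from Refs. [1, 5].

**Outline.** Section II treats the classical algorithm, Section III the quantum protocol, and Section IV the optimization landscape. Section V concludes. Two short lemmas are proved in the Appendix.

## II. Algorithm for learning the closest Slater

We begin with notation. For any $n$-particle vector $X$, normalized or not, put $\mathrm F(X)=\langle X|\rho|X\rangle$. The creation operator $c^\dagger(u)X=u\wedge X$ has norm $\|u\|$. A wedge of unit vectors, orthogonal or not, thus has norm at most one. If it is nonzero, normalizing it gives a Slater and does not decrease $\mathrm F$.

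The one-body density matrix (1-RDM) $\gamma$ is defined by

$$
\langle u|\gamma|u\rangle=\operatorname{Tr}\big[\rho\,c^\dagger(u)c(u)\big].
$$

It satisfies $0\preceq\gamma\preceq1$ and $\operatorname{tr}\gamma=n$. As in Ref. [1], the algorithm receives an estimate $\hat\gamma$, which we may take to be Hermitian, with

$$
\|\hat\gamma-\gamma\|\le\eta:=\frac{\varepsilon}{8n}. \tag{2}
$$

Let $\nu_a$ and $\hat\nu_a$ be the eigenvalues of $\gamma$ and $\hat\gamma$ in decreasing order, and let $e_a$ be corresponding orthonormal eigenvectors of $\hat\gamma$.

We use two textbook inequalities. Weyl's inequality gives $|\hat\nu_a-\nu_a|\le\eta$. Hoeffding's inequality says that an average of $N$ independent samples in $[0,1]$ misses its mean by more than $t$ with probability at most $2\exp(-2Nt^2)$. Like Ref. [1], we do not track numerical precision.

Set $r=\lceil 6n^2/\varepsilon\rceil$, and let the active space $\mathcal A$ be spanned by the first $\min(r,m)$ vectors $e_a$. A *grid orbital* is the normalization of a nonzero vector

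$$
\sum_{a\le\dim\mathcal A}(x_a+iy_a)\,e_a,\qquad x_a,y_a\in\{-r,\dots,r\}.
$$

A *candidate* is the normalized wedge of $n$ linearly independent grid orbitals. One example is $e_1\wedge\dots\wedge e_n$, and the number of candidates is

$$
M\le(2r+1)^{2rn}=\exp\Big[O\Big(\frac{n^3}{\varepsilon}\log\frac{2n}{\varepsilon}\Big)\Big]. \tag{3}
$$

The algorithm returns the candidate with the largest computed or estimated fidelity.

**Theorem 1** (Classical learning). *Let $\rho$ be any $n$-fermion state, and let $\hat\gamma$ satisfy Eq. (2). Then some candidate has fidelity at least $\mathsf{OPT}-\varepsilon/2$.*

*Consequently, if $\mathrm F(S)$ can be queried, for instance through the amplitudes $\langle S|\psi\rangle$ of a pure state, problem (1) can be solved deterministically in time*

$$
\mathrm{poly}(m)\,\exp\Big[O\Big(\frac{n^3}{\varepsilon}\log\frac{2n}{\varepsilon}\Big)\Big].
$$

*If one can only sample a variable in $[0,1]$ with mean $\mathrm F(S)$, it can be solved with probability at least $1-\delta$, with an extra factor $\log(2/\delta)$ in the time.*

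The factor $\mathrm{poly}(m)$ covers diagonalizing $\hat\gamma$ and writing out orbitals. It is implicit in Theorem 1 of Ref. [1] and explicit in Proposition 1 there.

*Proof.* We first show that in any wedge $u_1\wedge\dots\wedge u_n$ of unit vectors, any one factor can be exchanged for a grid orbital while lowering $\mathrm F$ by at most $\varepsilon/2n$.

By antisymmetry we may take the first factor. Let $X=u_2\wedge\dots\wedge u_n$, and define a one-particle matrix $K\succeq0$ by $\langle u|K|u\rangle=\mathrm F(u\wedge X)$. Since $\|X\|\le1$,

$$
c^\dagger(u)|X\rangle\langle X|c(u)\preceq c^\dagger(u)c(u),
$$

and taking the trace against $\rho$ gives $K\preceq\gamma$. Let $\phi$ be a top eigenvector of $K$, scaled so that $\|\phi\|^2=\|K\|$. Then

$$
|\phi\rangle\langle\phi|\preceq K\preceq\gamma. \tag{4}
$$

For every unit vector $v$, the loss from exchanging $u_1$ for $v$ is therefore

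$$
\mathrm F(u_1\wedge X)-\mathrm F(v\wedge X)\le\|\phi\|^2-|\langle v|\phi\rangle|^2=\operatorname{dist}(\phi,\mathbb Cv)^2. \tag{5}
$$

It remains to approximate the single vector $\phi$. Drop its component outside $\mathcal A$. Round the real and imaginary parts of its remaining coordinates $\langle e_a|\phi\rangle$ to the nearest multiples of $\sqrt n/r$, and call the result $\phi'$. Since $\|\phi\|\le1$, the integer multipliers lie in $[-r,r]$. Hence $\phi'\in\mathbb Cv$ for some grid orbital $v$. (If $\phi'=0$, any $v$ will do.)

The rounding error has squared norm at most $2r(\sqrt n/2r)^2=n/2r$. If the dropped component is nonzero, let $w\perp\mathcal A$ be its unit direction. By Eq. (4), Weyl's inequality, and $\operatorname{tr}\gamma=n$, its squared norm is

$$
|\langle w|\phi\rangle|^2\le\langle w|\gamma|w\rangle\le\hat\nu_{r+1}+\eta\le\nu_{r+1}+2\eta\le\frac nr+2\eta .
$$

The two errors are orthogonal, so

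$$
\operatorname{dist}(\phi,\mathbb Cv)^2\le\|\phi-\phi'\|^2\le\frac{3n}{2r}+2\eta\le\frac{\varepsilon}{2n}.
$$

This proves the exchange claim.

Now start from an optimal Slater and exchange its $n$ orbitals in turn. The result is a wedge of grid orbitals with $\mathrm F\ge\mathsf{OPT}-\varepsilon/2$. If it is nonzero, its normalization is the required candidate. If it is zero, then $\mathsf{OPT}\le\varepsilon/2$ and every candidate works.

The runtime follows from Eq. (3). With sampling access, average $\lceil8\varepsilon^{-2}\ln(2M/\delta)\rceil$ samples for each candidate. By Hoeffding's inequality and a union bound, all estimates are within $\varepsilon/4$ with probability at least $1-\delta$. Choosing the largest then loses at most a further $\varepsilon/2$. ∎

*Remark (removing the logarithm).* Most of the grid is never used. Let $\ell$ be the sum of the absolute values of the real and imaginary parts of the coordinates of $\phi$ in $\mathcal A$. Choosing matching signs in $\xi=\sum_{a\le\dim\mathcal A}(\pm1\pm i)e_a$ gives $\ell=\operatorname{Re}\langle\xi|\phi\rangle$. By Eq. (4) and $r\le7n^2/\varepsilon$,

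$$
\ell^2\le\langle\xi|\gamma|\xi\rangle\le2\sum_{a\le\dim\mathcal A}\hat\nu_a+2r\eta\le2n+4r\eta\le9n .
$$

The rounded integers thus satisfy $\sum_a(|x_a|+|y_a|)\le \ell r/\sqrt n+r\le4r$. At most $2^{2r}\binom{6r}{2r}\le2^{8r}$ integer vectors do so. Enumerating only these gives $M=\exp[O(n^3/\varepsilon)]$.

## III. Quantum setting

Suppose now that we hold copies of $\rho$ and may measure them arbitrarily, which is the access model of Ref. [1]. The candidates depend only on $\hat\gamma$, so the remaining task is to compare their fidelities using few copies. The following lemma, proved in the Appendix, lets one measurement outcome vote on all candidates.

**Lemma 1** (Voting with a random basis). *Measure a state $\sigma$ on $\mathbb C^d$, $d\ge2$, in a Haar-random orthonormal basis, and let $v$ be the basis vector observed. For every unit vector $S$,*

$$
\Pr\Big[|\langle S|v\rangle|^2>\frac1d\Big]=\Big(1-\frac1d\Big)^{d}+\Big(1-\frac1d\Big)^{d-1}\langle S|\sigma|S\rangle .
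$$

The slope $(1-1/d)^{d-1}$ is at least $1/\mathrm e$ in every dimension.

**Theorem 2** (Quantum learning). *Let $\rho$ be any $n$-fermion state, and let $\hat\gamma$ satisfy Eq. (2). Problem (1) can be solved with probability at least $1-\delta$ from*

$$
N=\Big\lceil\frac{60}{\varepsilon^2}\ln\frac{2M}{\delta}\Big\rceil=\widetilde O\Big(\frac{n^3}{\varepsilon^3}\Big)
$$

*copies of $\rho$, measured one at a time. The runtime is $\mathrm{poly}(m)\log(2/\delta)\exp[O(\frac{n^3}{\varepsilon}\log\frac{2n}{\varepsilon})]$.*

*Proof.* For each copy, measure the projector onto $\wedge^n\mathcal A$. If the outcome is negative, replace the copy by a fixed flag state orthogonal to $\wedge^n\mathcal A$. This channel produces a state $\sigma$ in dimension $d=\binom{\dim\mathcal A}{n}+1$, with $\langle S|\sigma|S\rangle=\mathrm F(S)$ for every candidate $S$.

Measure $\sigma$ in a fresh Haar-random basis, and give one vote to each candidate with $|\langle S|v\rangle|^2>1/d$. After $N$ copies, return a candidate with the most votes.

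By Hoeffding's inequality, every vote fraction is within $\varepsilon/4\mathrm e$ of its mean, except with probability at most $2M\exp(-N\varepsilon^2/8\mathrm e^2)\le\delta$. The winner's mean is then within $\varepsilon/2\mathrm e$ of the largest mean. By Lemma 1, its fidelity is within $\varepsilon/2$ of the best candidate's. Theorem 1 now gives Eq. (1).

Changing to the modes $e_a$ and testing for particles outside $\mathcal A$ take $\mathrm{poly}(m)$ gates. A unitary on the $d$ remaining basis states takes $\mathrm{poly}(m,d)$ gates, by the usual decomposition into two-level unitaries [11]. Counting votes takes time $NM\,\mathrm{poly}(r,d)$. Since $d\le r^n+1$, the runtime follows. ∎

Theorem 2 of Ref. [1] assumes accuracy $\varepsilon/12n$ for $\hat\gamma$, which implies Eq. (2). If $\hat\gamma$ is not supplied, it suffices to estimate each entry of $\gamma$ to within $\eta/m$. The real and imaginary parts of the entries are expectations of observables of norm at most one, so direct averaging uses $\mathrm{poly}(m,n,1/\varepsilon)\log(2/\delta)$ copies. The cheaper fermionic-shadow estimate used in Ref. [1] can be substituted without change.

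## IV. Optimization landscape

Fix a Slater $G$. Let $\Pi_1$ project onto the span of its single excitations $c^\dagger(f)c(g)G$, with $g$ occupied and $f$ unoccupied. Put

$$
\alpha=\mathrm F(G),\qquad R_G=\|\Pi_1\rho\,G\|.
$$

By the product rule, the velocity of a path of Slaters through $G$ lies in the range of $\Pi_1$, up to an imaginary multiple of $G$. Rotating $g$ toward $f$ realizes each single excitation, with any phase. Thus $G$ is a stationary point of $\mathrm F$ exactly when $R_G=0$.

The only further property of Slaters we need is that a Slater near $G$ differs from it mostly by single excitations. It is proved in the Appendix.

**Lemma 2** (Weight of single excitations). *For any Slater $H$, the numbers $s=|\langle G|H\rangle|$ and $p=\|\Pi_1H\|^2$ satisfy*

$$
p\,(1+s^2)\ge2s^2(1-s^2).
$$

**Theorem 3** (Certificate above $2/3$). *For any state $\rho$ and Slaters $G,H$, with $x=1-|\langle G|H\rangle|^2$,*

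$$
\mathrm F(H)\le\alpha-\Big(\frac{3\alpha}{2}-1\Big)x+2R_G\sqrt x. \tag{6}
$$

*If $\alpha\ge2/3+\Delta$ with $\Delta>0$, then:*

*(a) $\mathsf{OPT}\le\alpha+2R_G^2/(3\Delta)$. If $R_G=0$, then $G$ is the unique closest Slater up to phase.*

*(b) If $\rho=|\psi\rangle\langle\psi|$, then $\mathsf{OPT}\le\big(\sqrt\alpha+B_G^2/(2\kappa)\big)^2$, where $B_G=\|\Pi_1\psi\|$ and $\kappa=\sqrt\alpha-\sqrt{2(1-\alpha)}>0$.*

*Proof.* Equation (6) is trivial for $x=0$, so let $x>0$. Choose the phase of $H$ so that $H=sG+h$, with $h\perp G$ and $\|h\|^2=x$.

We split $sh=t+z$ into a single excitation $t$ and a remainder $z$ orthogonal to $h$. If $s=0$, take $t=z=0$. Otherwise $p>0$ by Lemma 2, and we take $t=(sx/p)\,\Pi_1H$. Then $\langle h|t\rangle=sx$, so $z=sh-t$ is orthogonal to both $h$ and $G$. Since $\|t\|^2=s^2x^2/p$, Lemma 2 and the Pythagorean theorem give

$$
\|t\|^2\le\frac{x(1+s^2)}2\le x,\qquad \|z\|^2=\|t\|^2-s^2x\le\frac{x^2}{2}.
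$$

These bounds also hold when $s=0$. Expanding the fidelity, and using $\mathrm F(xG-2z)\ge0$ for the term containing $z$, we get

$$
\begin{aligned}
\mathrm F(H)&=s^2\alpha+2\operatorname{Re}\langle G|\rho|t\rangle+2\operatorname{Re}\langle G|\rho|z\rangle+\mathrm F(h)\\
&\le(1-x)\alpha+2R_G\sqrt x+\frac{x\alpha}{2}+\frac2x\mathrm F(z)+\mathrm F(h).
\end{aligned}
$$

The vectors $\sqrt{2/x}\,z$ and $h$ are orthogonal to each other and to $G$, and each has squared norm at most $x$. Because $\operatorname{Tr}\rho=1$, the last two terms sum to at most $x(1-\alpha)$. This proves Eq. (6).

For (a), use $3\alpha/2-1\ge3\Delta/2$ and maximize over $\sqrt x$. When $R_G=0$, Eq. (6) gives $\mathrm F(H)<\alpha$ unless $x=0$.

For (b), let $q^2=x-p$ be the weight of $H$ on two or more excitations. Lemma 2 gives

$$
q^2\le\frac{(1-s^2)^2}{1+s^2}\le2(1-s)^2,
$$

and $p\le x\le2(1-s)$. We finish as in Ref. [1], by Cauchy–Schwarz in each sector:

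$$
\begin{aligned}
|\langle H|\psi\rangle|&\le s\sqrt\alpha+B_G\sqrt p+q\sqrt{1-\alpha}\\
&\le\sqrt\alpha-\kappa(1-s)+B_G\sqrt{2(1-s)}\le\sqrt\alpha+\frac{B_G^2}{2\kappa}. \qquad\blacksquare
\end{aligned}
$$

The threshold cannot be lowered. The example below is the small-angle limit of the one in Ref. [1].

**Theorem 4** (Sharpness). *For every $0<\alpha<2/3$, some pure state has a stationary Slater of fidelity $\alpha$ that is not optimal.*

*Proof.* Take orthonormal orbitals $g_1,\dots,g_n,f_1,\dots,f_n$, and let $G=\bigwedge_jg_j$. Let $W$ be the normalized sum of the $\binom n2$ wedges in which exactly two factors $g_j$ are replaced by the corresponding $f_j$. For $\psi=\sqrt\alpha\,G+\sqrt{1-\alpha}\,W$ we have $\Pi_1\psi=0$, so $G$ is stationary. The Slater $H_\tau=(1+\tau^2)^{-n/2}\bigwedge_j(g_j+\tau f_j)$ has overlap

$$
\langle H_\tau|\psi\rangle=\sqrt\alpha+\tau^2\Big[\sqrt{(1-\alpha)\tbinom n2}-\frac n2\sqrt\alpha\Big]+O(\tau^4).
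$$

The bracket is positive when $\alpha/(1-\alpha)<2(n-1)/n$, which holds for large $n$. Then $H_\tau$ has higher fidelity than $G$ for small $\tau>0$. ∎

## V. Discussion

The learning theorem reduces to a covering problem for one particle. Equations (4) and (5) show that if a set of orbitals approximates the ellipsoid $\{\phi:|\phi\rangle\langle\phi|\preceq\gamma\}$ to distance $\zeta$, then restricting to Slaters built from that set costs at most $n\zeta^2$ in fidelity. The squared semi-axes of this ellipsoid sum to $n$, which is why the size of the cover does not depend on $m$.

The exponential cost comes from trying every choice of $n$ orbitals from the cover. Our candidates depend on $\rho$ only through its 1-RDM. It would be interesting to know whether further measurements can guide the choice of orbitals, as they guide the site-by-site search for product states in Ref. [5].

## Appendix: Technical lemmas

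*Proof of Lemma 1.* Put $f=\langle S|\sigma|S\rangle$. Each of the $d$ basis vectors is uniform on the unit sphere, so the observed vector has density $d\,\langle v|\sigma|v\rangle$ with respect to the uniform measure.

Under the uniform measure, $y=|\langle S|v\rangle|^2$ has density $(d-1)(1-y)^{d-2}$ on $[0,1]$. Given $y$, the phase of $\langle S|v\rangle$ and the direction of the component in $S^\perp$ are uniform and independent. The conditional mean of $\langle v|\sigma|v\rangle$ is therefore $yf+(1-y)(1-f)/(d-1)$.

For the observed vector, $y$ thus has density

$$
d(d-1)f\,y(1-y)^{d-2}+d(1-f)(1-y)^{d-1}.
$$

This is minus the derivative of $(1-y)^d+d\,f\,y(1-y)^{d-1}$. Integrating from $1/d$ to $1$ gives the claim. ∎

*Proof of Lemma 2.* Assume $s>0$, since otherwise there is nothing to prove. A singular value decomposition of the overlap matrix gives orthonormal occupied orbitals $g_j$ of $G$ and $g'_j$ of $H$ with $\langle g_i|g'_j\rangle=\delta_{ij}\cos\theta_j$ and $\prod_j\cos\theta_j=s$. The vectors $g'_j-\cos\theta_j\,g_j$ have norms $\sin\theta_j$, and they are orthogonal to one another and to every $g_i$.

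Expanding $\bigwedge_jg'_j$ shows that the weight of $H$ on $k$-fold excitations is $p_k=s^2E_k$. Here $E_k$ is the $k$th elementary symmetric polynomial in the numbers $\tan^2\theta_j$, with $E_k=0$ for $k>n$. In particular $p_1=p$ and $\sum_{k\ge1}p_k=1-s^2$.

Every monomial of $E_{k+1}$ occurs $k+1$ times in $E_1E_k$, and all terms are nonnegative. Hence $p\,p_k\ge2s^2p_{k+1}$ for $k\ge1$. Summing over $k\ge1$ gives

$$
p\,(1-s^2)\ge2s^2(1-s^2-p),
$$

which rearranges to the claim. ∎
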